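\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\nei}{\mathrm{nei}}
\newcommand{\indep}{\perp\!\!\!\perp}
\makeatletter
\renewcommand\@biblabel[1]{\textbullet}
\makeatother

\begin{document}
\title{Tree-structured Markov random fields with Poisson marginals:\\
a proof by moving the root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Côté, Cossette and Marceau showed that binomial thinning along a rooted tree,
with suitable Poisson innovations, produces a Markov random field whose
components all have the same Poisson distribution. We give a short proof of
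this theorem. Both of its assertions are immediate at the root, and a single
symmetric expression shows that any vertex may serve as the root. The proof
evaluates no sum and uses neither generating functions nor results on graphical
models. It covers all dependence parameters in $[0,1]$, and it also yields the
invariance to the choice of the root, the global Markov property and the known
extension to unequal means. We add a brief derivation of the joint probability
generating function.
\end{abstract}

\textbf{Keywords}: Undirected graphical models, binomial thinning, multivariate
Poisson distributions, reversibility, pulley principle.

\section{Introduction}

A Markov random field (MRF) is a random vector whose conditional independence
relations can be read from a graph; see \cite{lauritzen}. When a MRF is
specified through conditional distributions, as in \cite{besag}, its marginal
distributions are seldom explicit. In \cite{ccm}, the authors obtain explicit
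marginals on a tree by running the Poisson AR(1) recursion of \cite{mck85} along
each edge, starting from a root. Their main result, Theorem~1, states that the
resulting vector is a MRF with Poisson marginals of a common mean.

Earlier treatments give separate arguments for the Markov property, the
marginals and the invariance to the root. In \cite{ccm}, the local Markov
property is argued from the information that neighbours carry about a vertex,
and the global one is deduced by citing \cite{matus}. The marginals are computed
by an induction on probability generating functions. Invariance, their
Theorem~2, is then derived from the global Markov property and the reversibility
result of \cite{mck88}. Section~2 of \cite{shape} points to a quicker route to
the Markov property: factorize the joint probability mass function, then apply
the theorem that factorizing distributions are globally Markov. The marginals
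still need their own computation on that route. Theorem~2.2 of \cite{risk}
extends the construction to unequal means. As Remark~2.3 therein explains,
invariance again comes after the Markov property, which is combined with the
symmetry of adjacent pairs.

This paper takes these steps in the opposite order. Invariance requires neither
the Markov property nor knowledge of the marginals, because moving the root to a
neighbour changes only the first step of the construction. Once invariance is
known, there is nothing left to compute. The variable at the root is Poisson by
definition, and it reaches the rest of the tree only through its neighbours.

The ingredients are classical. Moving the root of a reversible model is the
pulley principle of \cite{felsenstein}, and deducing stationarity from detailed
balance is standard; see \cite{kelly}. Writing two consecutive Poisson AR(1)
terms as a shared part plus two individual parts is the usual way to see their
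symmetry; see \cite{mck88} and Section~1 of \cite{wolpert}, where it is also
noted that the starting time of the construction is immaterial. Our contribution
is to observe that this symmetry, checked at the root alone, proves the whole
theorem.

In Section~\ref{sect:family}, we recall the construction and prove the theorem.
Section~\ref{sect:pgf}, which that proof does not use, recovers the joint
probability mass function and the joint probability generating function.

\section{The family of MRFs}
\label{sect:family}

\subsection{Notation for trees}

Let $\mathcal{T}=(\V,\mathcal{E})$ be a tree with $d$ vertices. Given a root
$r$, the parent $\pa(v)$ of $v\neq r$ is the vertex following $v$ on the path to
$r$, and $\ch(v)$ is the set of vertices whose parent is $v$. A nonempty set
$C\subseteq\V$ is connected if it induces a subtree. We write $\nei(C)$ for the
set of vertices outside $C$ that are adjacent to a vertex of $C$, and
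$\boldsymbol{X}_C$ for the subvector $(X_v,\,v\in C)$. Throughout,
$\mathbb{N}=\{0,1,\ldots\}$ and $\pi_\mu(k)=\mathrm{e}^{-\mu}\mu^k/k!$ for
$\mu\geq0$, with $0^0=1$.

\begin{deff}[MRF]
\label{def:mrf}
A random vector $(X_v,\,v\in\V)$ is a MRF on $\mathcal{T}$ if it has the local
Markov property: $X_u\indep X_w\mid\boldsymbol{X}_{\nei(\{u\})}$ for all
distinct, nonadjacent vertices $u$ and $w$.
\end{deff}

\subsection{Stochastic dynamics of the family}

Fix $\lambda>0$, parameters $\alpha_e\in[0,1]$ for $e\in\mathcal{E}$, and a root
$r$. Put $\alpha_r=0$ and $\alpha_v=\alpha_{(\pa(v),v)}$ for $v\neq r$. The
\emph{inputs} at vertex $v$ are $L_v\sim\text{Poisson}(\lambda(1-\alpha_v))$ and
a sequence $I_{v,1},I_{v,2},\ldots$ of Bernoulli$(\alpha_v)$ random variables.
All inputs are mutually independent. Define $\bN=(N_v,\,v\in\V)$ by
\begin{equation}
N_r=L_r,\qquad N_v=\sum_{m=1}^{N_{\pa(v)}}I_{v,m}+L_v,\quad v\neq r.
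\label{eq:dyn}
\end{equation}
The sum is the binomial thinning $\alpha_v\circ N_{\pa(v)}$, so this is the
construction of \cite{ccm}, with the independence of the thinnings written out.

A connected set $W$ that contains the root also contains the parent of each of
its other vertices. One may therefore run (\ref{eq:dyn}) on $W$ first and on
$\V\setminus W$ afterwards, so that
\begin{itemize}
\item[$(*)$] the inputs outside $W$ are independent of $\bN_W$, and
(\ref{eq:dyn}) computes $\bN_{\V\setminus W}$ from these inputs and the values
at those vertices of $W$ that have a child outside $W$.
\end{itemize}

Parts (b) and (c) of the next theorem contain Theorem~1 of \cite{ccm}, and
part~(a) is their Theorem~2.

\begin{theorem}[Stochastic representation]
\label{th:main}
Let $\bN$ be given by (\ref{eq:dyn}). Then
\begin{enumerate}
\item[\rm(a)] the distribution of $\bN$ is the same for every choice of the root;
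\item[\rm(b)] $N_u\sim\text{Poisson}(\lambda)$ for every $u\in\V$;
\item[\rm(c)] $\bN_C\indep\bN_{\V\setminus C}\mid\bN_{\nei(C)}$ for every
connected set $C$. In particular, taking $C=\{u\}$, $\bN$ is a MRF on
$\mathcal{T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) As $\mathcal{T}$ is connected, it suffices to move the root from $r$ to a
neighbour $s$. Let $\alpha=\alpha_{(r,s)}$, and let $K=N_s-L_s$ be the thinned
part of $N_s$. For $i,j,k\in\mathbb{N}$,
\begin{align}
\Pr(K=k,\,N_r=k+i,\,N_s=k+j)
&=\pi_\lambda(k+i)\binom{k+i}{k}\alpha^k(1-\alpha)^i\,
  \pi_{\lambda(1-\alpha)}(j)\notag\\
&=\pi_{\lambda\alpha}(k)\,\pi_{\lambda(1-\alpha)}(i)\,
  \pi_{\lambda(1-\alpha)}(j).
\label{eq:sym}
\end{align}
This is symmetric in $i$ and $j$, so $(N_r,N_s)\stackrel{d}{=}(N_s,N_r)$.
Rooting at $s$ exchanges the roles of these two variables, and hence preserves
their joint distribution. Every other vertex keeps its parent and the
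distribution of its inputs. By $(*)$ with $W=\{r,s\}$, the distribution of $\bN$
is unchanged.

(b) By (a), we may take $u$ as the root. Then
$N_u=L_u\sim\text{Poisson}(\lambda)$.

(c) By (a), we may take the root in $C$. No vertex of $C$ has a child outside
$W=C\cup\nei(C)$. By $(*)$, $\bN_{\V\setminus C}$ is therefore a function of
$\bN_{\nei(C)}$ and of inputs independent of $(\bN_C,\bN_{\nei(C)})$. Given
$\bN_{\nei(C)}$, it is thus independent of $\bN_C$.
\end{proof}

The only calculation is the cancellation of $(k+i)!$ in (\ref{eq:sym}), which
is valid for $\alpha=0$ and $\alpha=1$ as well. Even the closure of the Poisson
family under convolution is not used. Having proved (c) for connected sets, we
obtain the global Markov property directly.

\begin{cor}[Global Markov property]
\label{cor:global}
Let $A,B,S\subseteq\V$ be disjoint, and suppose every path from $A$ to $B$ meets
$S$. Then $\bN_A\indep\bN_B\mid\bN_S$.
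\end{cor}

\begin{proof}
Let $C$ be a connected component of $\V\setminus S$. Since
$\nei(C)\subseteq S\subseteq\V\setminus C$, Theorem~\ref{th:main}(c) shows that
the conditional distribution of $\bN_C$ given $\bN_{\V\setminus C}$ depends only
on $\bN_S$. The subvectors indexed by the components are therefore mutually
independent given $\bN_S$. No component meets both $A$ and $B$, and the result
follows.
\end{proof}

In \cite{ccm}, this property is deduced from an equivalence of the local and
global Markov properties on trees. That equivalence holds for strictly positive
probability mass functions, and so applies when every $\alpha_e<1$. It can fail
without positivity, as a familiar type of example shows; compare Chapter~3 of
\cite{lauritzen}. Corollary~\ref{cor:global} does not rely on it.

\begin{ex}
On the tree with edges $(1,2),(2,3),(3,4),(4,5)$, let $X_3=0$ and let
$X_1=X_2=X_4=X_5$ be a single Bernoulli$(1/2)$ random variable. Each component
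is constant given its neighbours, so Definition~\ref{def:mrf} is satisfied. Yet
$X_2$ and $X_4$ are dependent given $X_3$.
\end{ex}

The same proof gives Theorem~2.2 of \cite{risk}, as the following remark
explains.

\begin{rem}[Unequal means]
Assign a mean $\lambda_v>0$ to each vertex and a number
$c_{(u,v)}\in[0,\min(\lambda_u,\lambda_v)]$ to each edge. In the parameters of
\cite{risk}, $c_{(u,v)}=\alpha_{(u,v)}\sqrt{\lambda_u\lambda_v}$. In
(\ref{eq:dyn}), let $L_r$ have mean $\lambda_r$ and, for $v\neq r$, let $L_v$
have mean $\lambda_v-c_{(\pa(v),v)}$ and $I_{v,m}$ have mean
$c_{(\pa(v),v)}/\lambda_{\pa(v)}$. With $c=c_{(r,s)}$, the probability in
(\ref{eq:sym}) becomes
\[
\pi_c(k)\,\pi_{\lambda_r-c}(i)\,\pi_{\lambda_s-c}(j).
\]
This is unchanged when $(r,i)$ and $(s,j)$ are exchanged, so $(N_r,N_s)$ has the
same distribution under both rootings. The rest of the proof is identical, and
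Theorem~\ref{th:main} holds with $N_u\sim\text{Poisson}(\lambda_u)$.
\end{rem}

\section{Joint probability mass and generating functions}
\label{sect:pgf}

We return to a common mean $\lambda$. Theorems~3 and~4 of \cite{ccm} give two
formulas for the distribution of $\bN$, both derived there from the global
Markov property. Each follows from (\ref{eq:dyn}) alone.

\begin{theorem}[Joint probability mass function]
For any root $r$ and any $\boldsymbol{x}\in\mathbb{N}^d$,
\[
\Pr(\bN=\boldsymbol{x})=\pi_\lambda(x_r)\prod_{v\neq r}
\sum_{k=0}^{\min(x_{\pa(v)},x_v)}\binom{x_{\pa(v)}}{k}\alpha_v^k
(1-\alpha_v)^{x_{\pa(v)}-k}\,\pi_{\lambda(1-\alpha_v)}(x_v-k).
\]
\end{theorem}

\begin{proof}
The event $\{\bN=\boldsymbol{x}\}$ is the intersection of $\{L_r=x_r\}$ and the
events $\{\sum_{m=1}^{x_{\pa(v)}}I_{v,m}+L_v=x_v\}$, $v\neq r$. These involve
disjoint sets of inputs, and their probabilities are the stated factors.
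\end{proof}

For the generating function, we use the normalization familiar from exponential
martingales. It replaces the induction over subtrees carried out in \cite{ccm}.

\begin{theorem}[Joint probability generating function]
For any root $r$, define polynomials in $\boldsymbol{t}=(t_v,\,v\in\V)$, from
the leaves upward, by $\eta_v=t_v\prod_{j\in\ch(v)}g_j$ and
$g_v=1-\alpha_v+\alpha_v\eta_v$. Then
\begin{equation}
\mathrm{E}\Big[\prod_{v\in\V}t_v^{N_v}\Big]
=\prod_{v\in\V}\mathrm{e}^{\lambda(1-\alpha_v)(\eta_v-1)},
\qquad\boldsymbol{t}\in[-1,1]^d.
\label{eq:pgf}
\end{equation}
\end{theorem}

\begin{proof}
Both sides are power series converging absolutely on $[-1,1]^d$, so we may
assume $\boldsymbol{t}\in(0,1)^d$. Then $\eta_v,g_v\in(0,1]$. Substituting
$t_v=\eta_v/\prod_{j\in\ch(v)}g_j$ gives $\prod_v t_v^{N_v}=\prod_v Z_v$, where
\[
Z_r=\eta_r^{N_r},\qquad Z_v=\eta_v^{N_v}\,g_v^{-N_{\pa(v)}},\quad v\neq r.
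\]
List the vertices with parents before children, and condition on the inputs at
the vertices preceding $v$. These determine the preceding factors. For
$v\neq r$, the thinned part of $N_v$ contributes $g_v^{N_{\pa(v)}}$ to the
conditional mean of $\eta_v^{N_v}$. Hence, for every $v$, the conditional mean
of $Z_v$ is the constant
$\mathrm{E}[\eta_v^{L_v}]=\mathrm{e}^{\lambda(1-\alpha_v)(\eta_v-1)}$.
Integrating out the nonnegative factors $Z_v$ from last to first gives
(\ref{eq:pgf}).
\end{proof}

\section{Conclusion}

We have derived the Poisson marginals and the Markov property of the family
introduced in \cite{ccm} from the symmetry of (\ref{eq:sym}). Invariance to the
root, previously a consequence of the main theorem, can be proved first, and it
reduces the theorem to what the construction says at its root. The argument
treats boundary parameters and unequal means in the same way as the basic case.

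\end{document}
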